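\documentclass[aps,onecolumn,a4paper,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EoP}{\mathrm{EoP}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\hD}{\hat\Delta}

\begin{document}

\title{Additivity of the Entanglement of Purification for Weakly Correlated States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
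We prove that the von Neumann entanglement of purification is additive in a neighborhood of every full-rank product state in finite dimension. The neighborhood depends on the product state but not on the number of copies, and we do not estimate its size. Inside it, the regularized entanglement of purification is a minimum over one unitary acting on the canonical purification of a single copy. This gives, in each dimension, a closed formula for the regularized entanglement of purification of Werner states in an interval around the maximally mixed state. It also gives a single-letter visible compression rate for ensembles with fixed probabilities whose members are sufficiently close to one full-rank state. The proof replaces the copies, one at a time, by reference states for which a weighted R\'enyi-2 bound is tight for the von Neumann entropy. By a separate argument, we determine the regularized entanglement of purification of every Werner state, in every dimension, to within two bits.
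\end{abstract}

\maketitle

\section{Introduction and Problem Statement}

Suppose that Alice and Charlie want to prepare a state $\rho^{AC}$ with almost no communication. They must then pay in entanglement for all of its correlations, including the classical ones. To quantify this cost, Terhal, Horodecki, Leung, and DiVincenzo \cite{THLD} defined
\begin{equation}
\EoP(\rho):=\min_{\psi}S(AE)_\psi,\qquad
\EoP^\infty(\rho):=\lim_{n\to\infty}\frac1n\,\EoP(\rho^{\ox n}),
\end{equation}
where $\psi^{ACEE'}$ ranges over the purifications of $\rho$. They showed that $\EoP^\infty$ is the entanglement cost per copy when the communication is sublinear. For a classical-quantum state, it is also the optimal rate of visible compression of the corresponding ensemble without shared randomness \cite{Hayashi}. The problem is to evaluate this limit, and in particular to decide when it equals $\EoP$.

The standard test case is the family of Werner states on $\mathbb C^d\ox\mathbb C^d$,
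\begin{equation}
W(t)=\frac{1-t}{d^2}\,I+\frac td\,F,\qquad -\frac1{d-1}\le t\le\frac1{d+1},
\end{equation}
where $F$ is the swap. To our knowledge, $\EoP^\infty(W(t))$ was known only at $t=0$ and at the two endpoints \cite{THLD,CW05}. For $d=2$, Chen and Winter found numerical evidence of nonadditivity near the symmetric endpoint \cite{ChenWinter}. Baghali Khanian and Negari \cite{KN} proved nonadditivity for singlet weights in $[1/64,f_*)$, where $f_*\approx0.017$; see also the computer-assisted argument of \cite{KG}, which is disputed in \cite{KN}. They further showed that the canonical purification is optimal for one copy at singlet weights in $[1/64,1/4]$, and they left the regularized value open.

More is known at R\'enyi order two. Faraji and Baghali Khanian \cite{FK} used a swap-operator bound to prove additivity for states associated with depolarizing and transpose-depolarizing channels, and they posed the additivity problem for Werner states. The R\'enyi-2 quantity is also additive for the symmetric Werner state \cite{Faraji}. For classical states of two bits, additivity holds at all orders $p\ge2$ and can fail at every order $p<1$ \cite{NK}. These results do not determine $\EoP^\infty$ when the optimal Schmidt spectrum is not flat, because the R\'enyi-2 entropy is then strictly smaller than the von Neumann entropy.

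We show that the swap bound of \cite{FK} can nevertheless serve as the starting point for an additivity theorem at the von Neumann order. All systems are finite dimensional, $d_A,d_C\ge2$, logarithms are natural, and $h_2$ is the binary entropy. We write $\ket{\sqrt\rho}^{ACA^*C^*}$ for the canonical purification of $\rho$, where $A^*\simeq A$ and $C^*\simeq C$.

\begin{theorem}[Additivity at weak correlation]\label{thm:main}
Every full-rank product state $\sigma\ox\tau$ has a neighborhood $\mathcal U_{\sigma,\tau}$ in the set of states such that the following holds. If each of $\rho_1,\dots,\rho_n$ lies in one of these neighborhoods, with $n$ arbitrary, then
\begin{equation}
\EoP(\rho_1\ox\cdots\ox\rho_n)=\sum_{i=1}^n\EoP(\rho_i).
\end{equation}
Moreover, for $\rho\in\mathcal U_{\sigma,\tau}$,
\begin{equation}\label{eq:formula}
\EoP^\infty(\rho)=\EoP(\rho)=\min_{U\ \mathrm{unitary\ on}\ A^*C^*}S(AA^*)_{U\ket{\sqrt\rho}}\,.
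\end{equation}
\end{theorem}

No symmetry is assumed. For example, the theorem covers the Gibbs state of any fixed bipartite Hamiltonian at sufficiently high temperature. For Werner states near $t=0$ the minimum is attained at $U=I$, so the cost equals the reflected entropy \cite{DF}.

\begin{corollary}[Werner states near $t=0$]\label{cor:werner}
For every $d\ge2$ there is $t_d>0$ such that, for $|t|\le t_d$ and all $n$,
\begin{equation}\label{eq:werner}
\frac1n\EoP\bigl(W(t)^{\ox n}\bigr)=h_2(q)+q\log(d^2-1),\qquad
q=\frac{d^2-1}{4d^2}\Bigl(\sqrt{1+(d-1)t}-\sqrt{1-(d+1)t}\Bigr)^2 .
\end{equation}
\end{corollary}

Horodecki \cite{Horodecki} asked whether optimal visible compression can be achieved by compressing purifications of the signals, and whether it suffices to extend each signal separately; see also \cite{Barnum}. For nearby signals, both answers are positive.

\begin{corollary}[Visible compression of nearby states]\label{cor:visible}
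Fix a strictly positive probability vector $(p_x)$ and a full-rank state $\tau$ on $C$. If all the states $\rho_x$ are sufficiently close to $\tau$, then the optimal visible compression rate of $\{p_x,\rho_x\}$ without shared randomness is
\begin{equation}
\min S\Bigl(\sum_xp_x\proj{\psi_x}\Bigr),
\end{equation}
where each $\psi_x$ ranges over the purifications of $\rho_x$ on $CC^*$.
\end{corollary}

Our last result has no restriction on the parameter or on the dimension.

\begin{theorem}[All Werner states to within two bits]\label{thm:twobits}
Let $d\ge2$, let $t$ be in the allowed range, and put $x=\Tr[W(t)F]$. Then
\begin{equation}
\Bigl|\,\EoP^\infty(W(t))-\bigl(1-\sqrt{1-x^2}\,\bigr)\log d\,\Bigr|\le2\log2 .
\end{equation}
\end{theorem}

The proof of Theorem~\ref{thm:main} has two parts. We first construct reference states, in which each party's system leaks weakly to the other party, and prove additivity for them by a weighted swap bound. We then replace the copies of $\rho$ by reference states one at a time. In each replacement the remaining copies act as an environment of unbounded dimension, so every estimate must be independent of that dimension. The replacement inequality is tight on the optimal purification, so every error must also be small compared with the squared distance from that purification. The main obstacle is that the Hessian of the entropy diverges at a product vector.

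Second variations of the entropy were used to prove local additivity of the minimum output entropy \cite{GF,RY}, which does not by itself identify global minima. Additivity at all block lengths in a perturbative regime was obtained recently for capacities of low-noise channels \cite{LowQ,LowC}. We do not use these results.

Section~\ref{sec:reference} constructs the reference states. Section~\ref{sec:second} contains the dimension-free second-order estimates, and Section~\ref{sec:stability} proves a stability bound. Section~\ref{sec:additivity} combines them into a general additivity criterion and deduces Theorem~\ref{thm:main} and its corollaries. Section~\ref{sec:allwerner} proves Theorem~\ref{thm:twobits}, and Section~\ref{sec:discussion} lists open problems.

\section{An Additive Family of Reference States}\label{sec:reference}

\subsection{Purifications as images of flat vectors}

We identify a bipartite vector $\psi$, not necessarily normalized, with its coefficient matrix. Alice holds the row index and Charlie holds the column index. The reduced operator of $\proj\psi$ on a system $X$ is written $\psi_X$. With $S(Z)=-\Tr Z\log Z$, define
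\begin{equation}
f(\psi):=S(\psi\psi^\dg),\qquad \Omega(\psi):=\log(\psi\psi^\dg)\,\psi,\qquad
\hat\psi:=\begin{pmatrix}0&\psi\\ \psi^\dg&0\end{pmatrix}.
\end{equation}
Then $f(\psi)=-\ip\psi{\Omega(\psi)}=\Tr\varphi(\hat\psi)$, where $\varphi(x)=-\frac12x^2\log x^2$. Since $\varphi$ is continuously differentiable, so is $f$, and $\Omega$ is continuous. The derivative of $f$ at $\psi$ in the direction $\Delta$ is $-2\re\ip{\Omega(\psi)+\psi}\Delta$. We also have
\begin{equation}\label{eq:leibniz}
\Omega(\psi\ox\psi')=\Omega(\psi)\ox\psi'+\psi\ox\Omega(\psi').
\end{equation}

A unit vector is \emph{flat} on a system if its marginal there is maximally mixed. Let $\Phi=\Phi^{AA^*}\ox\Phi^{CC^*}$ be the product of the normalized maximally entangled vectors, with $A^*$ held by Alice and $C^*$ by Charlie.

\begin{definition}[Site maps]
A \emph{site map} is an injective linear map $K:A\ox C\to A'\ox C'$ with $\|K\Phi\|=1$, where Alice holds $A'$ and Charlie holds $C'$. Put
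\begin{equation}
\rho_K:=\frac{KK^\dg}{d_Ad_C},\qquad e(K):=f(K\Phi).
\end{equation}
Let $J_K$ be the unique operator on $AC$ with $K^\dg\Omega(K\Phi)=J_K\Phi$. We call $K$ \emph{stationary} if $J_K$ is Hermitian.
\end{definition}

Let $N\in ACXY$ be flat on $AC$, where Alice holds $X$ and Charlie holds $Y$. Then $KN$ purifies $\rho_K$. Its excess entanglement over the purification $K\Phi$ is
\begin{equation}
g_K(N):=f(KN)-e(K).
\end{equation}

\subsection{A weighted swap bound}

A \emph{leak} on a system $B$ is a map
\begin{equation}
V=\sum_i\sqrt{q_i}\,V_i\ox\ket i:\ B\to B\ox\tilde B,\qquad \Tr V_i^\dg V_j=d_B\,\delta_{ij},
\end{equation}
where $q$ is a strictly positive probability vector. We write $H(V)$ for the Shannon entropy of $q$. We call the leak \emph{positive} if
\begin{equation}
G_V:=\sum_{i,j}\sqrt{q_iq_j}\;V_j^\dg V_i\ox V_i^\dg V_j\ \ge\ 0 .
\end{equation}

\begin{proposition}[Additivity for positive leaks]\label{prop:anchor}
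Let $V^{(k)}$ be a positive leak on $B_k$ for $k=1,\dots,n$. For each $k$, give the output $B_k$ to either party and $\tilde B_k$ to the other. If $N\in B_1\cdots B_nEE'$ is flat on $B_1\cdots B_n$, where Alice holds $E$ and Charlie holds $E'$, then
\begin{equation}
f\bigl((V^{(1)}\ox\cdots\ox V^{(n)})N\bigr)\ge\sum_kH(V^{(k)}).
\end{equation}
\end{proposition}

\begin{proof}
Let $\psi$ be the vector on the left. Its marginal on $\tilde B_k$ is the diagonal matrix $q^{(k)}$. Let $\mu$ be the tensor product of those matrices $q^{(k)}$ that act on Alice's side, and let $\nu$ be the product of those on Charlie's side.

For one leak, put $\tilde V=\sum_iq_i^{1/4}V_i\ox\ket i$, and let $F_B$ and $F_{\tilde B}$ swap two copies of the indicated system. Then
\begin{equation}
(\tilde V^\dg)^{\ox2}F_{\tilde B}\tilde V^{\ox2}=G_V,\qquad
(\tilde V^\dg)^{\ox2}F_B\tilde V^{\ox2}=G_VF_B,\qquad [G_V,F_B]=0,\qquad \Tr G_V=d_B^2 .
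\end{equation}
The swap trick therefore gives
\begin{equation}
\|\mu^{-1/4}\psi\,\nu^{-1/4}\|_4^4=\ip{N^{\ox2}}{G\,U N^{\ox2}},\qquad G=\bigotimes_kG_{V^{(k)}},
\end{equation}
where $U$ is a product of commuting swaps that commutes with $G$. As in \cite{FK}, we use $GU\le|G|=G$. By flatness, the right side is then at most $1$.

Apply Stein interpolation for Schatten norms (see \cite{Beigi}) to $z\mapsto\mu^{-z/4}\psi\,\nu^{-z/4}$. It gives
\begin{equation}
\log\|\mu^{-\theta/4}\psi\,\nu^{-\theta/4}\|_{4/(2-\theta)}\le0,\qquad0\le\theta\le1,
\end{equation}
with equality at $\theta=0$. The derivative of the left side at $\theta=0$ is $\frac14\bigl[\sum_kH(V^{(k)})-f(\psi)\bigr]$, and it must be nonpositive.
\end{proof}

\subsection{Depolarizing leaks}

Let $\sigma$ be a full-rank state on $A$, and put $\alpha=\sqrt{d_A\sigma}$ and $\phi=\alpha\,\Phi^{AA^*}$. For $0<s\le1$, diagonalize
\begin{equation}\label{eq:omega}
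\omega_s:=(1-s)\proj\phi+s\,\sigma\ox\sigma^T=\sum_{i=0}^{d_A^2-1}q_i\proj{u_i},
\end{equation}
with $q_0$ the largest eigenvalue. Writing $u_i=V_i\Phi^{AA^*}$ defines a leak $V^\sigma_s:A\to A\ox\tilde A$. The vector $V_s^\sigma\Phi^{AA^*}$ purifies $\omega_s$, whose marginal on $A^*$ is $\sigma^T$. Hence $(V_s^\sigma)^\dg V_s^\sigma=\alpha^2$ for every $s$. As $s\to0$, with a suitable phase for $u_0$,
\begin{equation}\label{eq:smalls}
q_0=1-O(s),\qquad q_i=\Theta(s)\ \ (i\ge1),\qquad V_0=\alpha+O(s),\qquad V_s^\sigma=\alpha\ox\ket0+O(\sqrt s).
\end{equation}
In particular $G_{V_s^\sigma}\to\alpha^2\ox\alpha^2>0$, so the leak is positive for all sufficiently small $s$.

For a full-rank state $\tau$ on $C$, put $\beta=\sqrt{d_C\tau}$ and define $V^\tau_s:C\to C\ox\tilde C$ in the same way, with data $q'_j,u'_j,V'_j$. Give $A\tilde C$ to Alice and $C\tilde A$ to Charlie. Then $L=V^\sigma_s\ox V^\tau_{s'}$ is a site map with $L^\dg L=\alpha^2\ox\beta^2$, and
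\begin{equation}\label{eq:Ldiag}
L\Phi=\sum_{i,j}\sqrt{q_iq'_j}\;\bigl(u_i\ox\ket j^{\tilde C}\bigr)\ox\bigl(u'_j\ox\ket i^{\tilde A}\bigr).
\end{equation}
This is an invertible square matrix of size $m:=d_A^2d_C^2$. It satisfies $e(L)=H(V^\sigma_s)+H(V^\tau_{s'})$ and $J_L=L^\dg(\log q+\log q')L$, so $L$ is stationary. We abbreviate $L_s:=V^\sigma_s\ox V^\tau_s$.

\section{Dimension-Free Second-Order Estimates}\label{sec:second}

\subsection{Expansion around a decoupled vector}

Fix vectors $M\in X_0\ox Y_0$ and $\delta\in(AA^*X_0)\ox(CC^*Y_0)$, and define
\begin{equation}
w:=\|\delta\|^2,\qquad
\Sigma:=(M_{X_0}+\delta_{X_0})\ox I+I\ox(M_{Y_0}+\delta_{Y_0}).
\end{equation}
We restrict $X_0$ and $Y_0$ to the supports of the two operators in parentheses, so that $\Sigma>0$. Denote the Taylor remainder of $f$ by
\begin{equation}
\mathcal B(\psi;\Delta):=f(\psi+\Delta)-f(\psi)+2\re\ip{\Omega(\psi)+\psi}\Delta .
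\end{equation}
For an $m\times m$ matrix $D$ and a linear map $\Gamma:AA^*CC^*\to\mathbb C^m\ox\mathbb C^m$, define the renormalized remainder
\begin{equation}
b(D,\Gamma):=\mathcal B(D\ox M;\Gamma\delta)+\ip{\Gamma\delta}{(\log\Sigma)\Gamma\delta}.
\end{equation}
For a site map we write $b(K):=b(K\Phi,K)$. If $K$ maps $AC$ to itself, we append $\ket0^{\tilde C}\ket0^{\tilde A}$ to its output to obtain matrices of size $m$.

\begin{lemma}[Exact expansion]\label{lem:expansion}
Suppose that $N=\Phi\ox M+\delta$ is flat on $AC$. There is an affine function $\ell$, depending only on $M$ and $\delta$, such that every stationary $K$ satisfies
\begin{equation}\label{eq:expansion}
g_K(N)=b(K)+\ip\delta{J_K\delta}+\ell(K^\dg K).
\end{equation}
\end{lemma}

\begin{proof}
Put $N_0=\Phi\ox M$. Since $e(K)=-\ip\Phi{J_K\Phi}$, flatness gives $e(K)=-\ip N{J_KN}$. By Eq.~\eqref{eq:leibniz},
\begin{align*}
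f(KN_0)&=-\ip{N_0}{J_KN_0}+f(M),\\
\ip{\Omega(KN_0)+KN_0}{K\delta}&=\ip{J_KN_0}\delta+\ip{\Phi\ox(\Omega(M)+M)}{K^\dg K\delta}.
\end{align*}
Because $J_K$ is Hermitian, $-\ip{N_0}{J_KN_0}-2\re\ip{J_KN_0}\delta=e(K)+\ip\delta{J_K\delta}$. This proves the claim with
\[
\ell(T)=f(M)-2\re\ip{\Phi\ox(\Omega(M)+M)}{T\delta}-\ip\delta{T(\log\Sigma)\delta}.\qedhere
\]
\end{proof}

The term $\ell$ can grow with the dimensions of $X_0$ and $Y_0$. It will cancel exactly in Section~\ref{sec:additivity}. The rest of this section concerns $b$.

We assume $\|D\|,\|\Gamma\|\le R:=2\sqrt{d_Ad_C}$. Until Proposition~\ref{prop:compare}, the constants in $O(\cdot)$ and $\lesssim$ depend only on $d_A$ and $d_C$. Three properties follow from the definition.
\begin{enumerate}
\item[(P1)] Applying the same local unitaries to $D$ and to the output of $\Gamma$ leaves $b$ unchanged.
\item[(P2)] For $a>0$, we have $b(aD,a\Gamma)=a^2\,b(D,\Gamma)-a^2\log(a^2)\,\|\Gamma\delta\|^2$.
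\item[(P3)] Adding a block to $D$ leaves $b$ unchanged if the rows and columns of that block are used neither by $D$ nor by the range of $\Gamma$.
\end{enumerate}

\subsection{Bounds on the remainder}

Let $\Delta=\Gamma\delta$. Let $H_0$ be the Hermitian dilation of $D\ox M$, and let $H_1=H_0+\hD$. On the Hilbert-Schmidt space, let $x$ be left multiplication by $H_1$ and let $y$ be right multiplication by $H_0$. These are commuting self-adjoint operators, and we put $r^2=x^2+y^2$.

Between eigenvectors of $H_1$ and $H_0$ with eigenvalues $x$ and $y$, the matrix element of $\hD$ is $x-y$ times their overlap. In particular $\hD$ has no component on which $x=y$, and Taylor's formula gives
\begin{equation}
\mathcal B(D\ox M;\Delta)=\ip\hD{k(x,y)\hD},\qquad k(x,y)=\int_0^1(1-\lambda)\,\varphi''\bigl(y+\lambda(x-y)\bigr)\,d\lambda .
\end{equation}
Here $\varphi''(x)=-\log x^2-3$. The function $k+\frac12\log r^2$ is homogeneous of degree zero. It is bounded on the unit circle, because the logarithm is locally integrable. Therefore
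\begin{equation}\label{eq:klein}
\mathcal B(D\ox M;\Delta)=-\tfrac12\ip\hD{(\log r^2)\hD}+O(\|\Delta\|^2).
\end{equation}
The same formula holds at any base point.

Next define
\begin{equation}
Z_0=(I_m\ox MM^\dg)\oplus(I_m\ox M^\dg M),\qquad Z_1=(I_m\ox\delta_{X_0})\oplus(I_m\ox\delta_{Y_0}^T),
\end{equation}
and let $\hat\Sigma$ be the sum of left and right multiplication by $Z_0+Z_1$. Then
\begin{equation}\label{eq:Zfacts}
\ip\hD{(\log\hat\Sigma)\hD}=2\ip\Delta{(\log\Sigma)\Delta},\qquad \Tr Z_1=2mw,\qquad H_0^2\lesssim Z_0,\qquad \hD^2\lesssim Z_1 .
\end{equation}
The last bound uses $T\le m\,I_m\ox\Tr_{\mathbb C^m}T$ for $T\ge0$. The operator $Z_0$ commutes with $H_0$. Hence right multiplication by $Z_0^{1/2}$, which we call $\mu$, commutes with $x$ and $y$.

\begin{lemma}[Two-sided bounds]\label{lem:bounds}
There is a constant $c_0$ such that $b_+:=b+c_0w$ satisfies
\begin{equation}\label{eq:lower}
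b_+(D,\Gamma)\ge w+\tfrac12\ip\hD{\log(1+\mu^2/r^2)\,\hD}.
\end{equation}
If all $m$ singular values of $D$ are at least $s\in(0,\frac12]$, then
\begin{align}
b_+(D,\Gamma)&\lesssim w\log(1/s),\label{eq:upper}\\
|b(D,\Gamma)-b(D,\Gamma')|&\lesssim w\log(1/s)\,\|\Gamma-\Gamma'\|.\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:Zfacts}, $r^2+\mu^2\lesssim\hat\Sigma$. Operator monotonicity of the logarithm and Eq.~\eqref{eq:klein} give Eq.~\eqref{eq:lower}. The bound \eqref{eq:upper} is proved in Appendix~\ref{app:upper}. Both arguments also work on the larger ball $\|\Gamma\|\le R+1$, with other constants.

For Eq.~\eqref{eq:lip}, apply Eq.~\eqref{eq:klein} at the base point $D\ox M+\Gamma\delta$ with increment $\Delta'=(\Gamma'-\Gamma)\delta$. The corresponding operator $r^2$ again satisfies $r^2\lesssim\hat\Sigma$. Thus, for some constant $c$,
\[
\mathcal B(D\ox M+\Gamma\delta;\Delta')+\ip{\Delta'}{(\log\Sigma)\Delta'}+c\|\Delta'\|^2\ge0 .
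\]
This says that $\Gamma\mapsto b(D,\Gamma)+c\|\Gamma\delta\|^2$ lies above its tangent planes, so it is convex on the ball of radius $R+1$. Its absolute value there is $O(w\log(1/s))$. A convex function with this bound has Lipschitz constant $O(w\log(1/s))$ on the ball of radius $R$. Finally, $\|\Gamma\delta\|^2$ has Lipschitz constant $O(w)$.
\end{proof}

\subsection{Moving and enlarging small Schmidt coefficients}

\begin{lemma}[Rotation of a small block]\label{lem:rotate}
Let $\Pi$ be an orthogonal projector on $\mathbb C^m$ that commutes with $D^\dg D$, and suppose $\|D\Pi\|\le\eps\le\frac12$. Then
\begin{equation}
b_+\bigl(D(I-2\Pi),\Gamma\bigr)=\Bigl(1+O\bigl(|\log\eps|^{-1/2}\bigr)\Bigr)\,b_+(D,\Gamma).
\end{equation}
\end{lemma}

\begin{proof}
By (P1), replacing $D$ by $De^{i\theta\Pi}$ is equivalent to replacing $\Delta$ by $\Delta e^{-i\theta\Pi}$. We follow the second path for $0\le\theta\le\pi$, and let $\Delta$ denote the current point. The $\Sigma$ term of $b$ is constant along the path. With $\hat\Pi=0\oplus(\Pi\ox I)$, we have $\partial_\theta\hD=i[\hat\Pi,\hD]$, and so
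\begin{equation}
\partial_\theta b=2\im\ip{\varphi'(H_1)-\varphi'(H_0)}{\hD\hat\Pi}.
\end{equation}
The matrix $\varphi'(H_1)-\varphi'(H_0)$ is obtained by applying to $\hD$ the operator
\begin{equation}
\frac{\varphi'(x)-\varphi'(y)}{x-y}=-1-\frac{x^2\log x^2-y^2\log y^2}{x^2-y^2}-k_1(x,y),\qquad k_1(x,y)=\frac{xy\log(x^2/y^2)}{x^2-y^2}.
\end{equation}
The quotients are extended by continuity away from the origin, and their value at the origin is irrelevant.

The first two terms are real functions of $x$ and $y^2$. They commute with right multiplication by $\hat\Pi$, because $\hat\Pi$ commutes with $H_0^2$. They therefore contribute nothing to the imaginary part. The last term satisfies $k_1^2\lesssim|y|/r$. Since $H_0^2\hat\Pi\le\eps^2Z_0\hat\Pi$, the vector $\hD\hat\Pi$ lies in the spectral subspace $\{|y|\le\eps\mu\}$. By Cauchy-Schwarz,
\begin{equation}
|\partial_\theta b|^2\lesssim w\,\ip\hD{\min(1,\eps\mu/r)\,\hD}.
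\end{equation}
For $z\ge0$ we have $\min(1,\eps z)\le\sqrt\eps+\log(1+z^2)/|\log\eps|$, as is seen by comparing $z$ with $\eps^{-1/2}$. Equation~\eqref{eq:lower} now gives $|\partial_\theta b_+|\lesssim b_+/\sqrt{|\log\eps|}$. Integration over $\theta$ proves the lemma.
\end{proof}

\begin{lemma}[Monotonicity in an unperturbed block]\label{lem:mono}
Let $D=D'+Q$ with $D'^\dg Q=0$, and suppose that the columns used by $Q$ are used neither by $D'$ nor by the range of $\Gamma$. Then $b(D,\Gamma)$ depends on $Q$ only through $QQ^\dg$, and it is nonincreasing in $QQ^\dg$. The same holds with rows and columns interchanged.
\end{lemma}

\begin{proof}
Put $\psi=D'\ox M$, $T=(\psi+\Delta)(\psi+\Delta)^\dg$, and $Z=QQ^\dg\ox MM^\dg$. Then
\[
f(D\ox M+\Delta)=S(T+Z),\qquad f(D\ox M)=f(\psi)+S(Z).
\]
Also $\Omega(D\ox M)=\Omega(\psi)+\Omega(Q\ox M)$, and both $Q\ox M$ and $\Omega(Q\ox M)$ are orthogonal to $\Delta$. So $b$ equals $S(T+Z)-S(Z)$ plus terms independent of $Q$. For $Z>0$, the derivative of this difference in a direction $\dot Z\ge0$ is $-\Tr\dot Z[\log(T+Z)-\log Z]\le0$. The singular case follows by continuity.
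\end{proof}

From now on $\sigma$ and $\tau$ are fixed, and constants may depend on them. The symbol $o(1)$ denotes a quantity that tends to zero with $\eps$, uniformly in $K$, $M$, $\delta$, and the dimensions of $X_0$ and $Y_0$.

\begin{proposition}[Comparison with a weak leak]\label{prop:compare}
If $K:AC\to AC$ is a site map with $\|K-\alpha\ox\beta\|\le\eps$, then
\begin{equation}
b_+(K)\ge(1-o(1))\,b_+(L_\eps).
\end{equation}
\end{proposition}

\begin{proof}
Label the row $u_i\ox\ket j$ and the column $u'_j\ox\ket i$ in Eq.~\eqref{eq:Ldiag} by $(i,j)$, with $s=s'=\eps$. Then $L_\eps\Phi$ is diagonal. The range of $K$ uses only the rows $(i,0)$ and the columns $(0,j)$, which we call the main rows and columns.

\emph{Step 1: matching the leading term.}
The largest Schmidt term of $K\Phi$ is within $O(\eps)$ of the $(0,0)$ term $D_0$ of $L_\eps\Phi$. We make the two equal by unitaries $I+O(\eps)$ on $AA^*$ and $CC^*$ and by a scalar $1+O(\eps)$. By (P1), (P2), and $b_+\ge w$,
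\[
b_+(K)=(1+O(\eps))\,b_+(D_0+D_1,\Gamma).
\]
Here $\Gamma$ uses only main rows and columns, and $\|\Gamma-L_\eps\|=O(\sqrt\eps)$ by Eq.~\eqref{eq:smalls}. The remaining part has a Schmidt decomposition $D_1=\sum_kt_k\,a_k\ox c_k$ with $t_k=O(\eps)$. The vectors $a_k$ lie in the span of the rows $(i,0)$ with $i\ge1$, and the vectors $c_k$ lie in the span of the columns $(0,j)$ with $j\ge1$.

\emph{Step 2: moving $D_1$ out of the main block.}
There are at most $\min(d_A^2,d_C^2)-1$ terms in $D_1$. Choose orthonormal vectors $a'_k$ in the span of the rows $(0,j)$ with $j\ge1$, and $c'_k$ in the span of the columns $(i,0)$ with $i\ge1$. By (P3), we may add $\sum_kt_k\,a'_k\ox c'_k$ to the base matrix. Now $c_k$ and $c'_k$ carry the same singular value $t_k$. Lemma~\ref{lem:rotate} therefore applies to the reflection that exchanges each $c_k$ with $c'_k$. At the cost of a factor $1+o(1)$, the base matrix becomes
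\[
D_0+Q_1+Q_2,\qquad Q_1=\sum_kt_k\,a_k\ox c'_k,\qquad Q_2=\sum_kt_k\,a'_k\ox c_k .
\]

\emph{Step 3: enlarging the small blocks.}
The block $Q_1$ lies on the rows and columns $(i,0)$ with $i\ge1$. The block of $L_\eps\Phi$ in this position has singular values $\Theta(\sqrt\eps)$, which exceed $\|Q_1\|$ for small $\eps$. By Lemma~\ref{lem:mono}, substituting it for $Q_1$ does not increase $b$. We treat $Q_2$ in the same way, with rows and columns interchanged. By (P3), we may then add the entries $(i,j)$ of $L_\eps\Phi$ with $i,j\ge1$. Altogether,
\[
b_+(K)\ge(1-o(1))\,b_+(L_\eps\Phi,\Gamma).
\]

\emph{Step 4: matching the perturbation.}
The least singular value of $L_\eps\Phi$ is $\Theta(\eps)$. By Eq.~\eqref{eq:lip}, replacing $\Gamma$ by $L_\eps$ changes $b$ by $O(\sqrt\eps\,|\log\eps|\,w)$. Since $b_+\ge w$, this is another factor $1+o(1)$.
\end{proof}

\section{Stability of the Reference Purifications}\label{sec:stability}

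Proposition~\ref{prop:compare} loses a small fraction of $b_+$. We recover this loss by increasing the strength of the leak from $\eps$ to a fixed value $\eta$.

\begin{proposition}[Stability]\label{prop:gap}
Fix $\eta\in(0,\frac12]$. There are $\kappa,\eps_1>0$, depending only on $\sigma$, $\tau$, and $\eta$, with the following property. For $0<\eps\le\eps_1$ and every $N\in ACXY$ that is flat on $AC$, there are isometries $X\to A^*X_0$ and $Y\to C^*Y_0$ after which $N=\Phi\ox M+\delta$ and
\begin{equation}
\gamma:=g_{L_\eps}(N)-g_{L_\eta}(N)\ge\kappa\|\delta\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Constants in this proof may depend on $\eta$. Let $\nu$ be the least number with the following two properties. For every Hermitian contraction $h$ on $A$, there is a Hermitian $\check h$ on $X$ with $\|(h-\check h)N\|^2\le\nu$. The same holds with $C,Y$ in place of $A,X$. Isometries on $X$ and $Y$ leave $\nu$ unchanged, since $\check h$ can be extended or compressed. They also leave $\gamma$ unchanged.

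\emph{Step 1: a decomposition with $w\lesssim\nu$.}
Write a unitary on $A$ as $U=e^{i\pi h}$ with $\|h\|\le1$. Since $h$ and $\check h$ commute, $\|(U-e^{i\pi\check h})N\|^2\le\pi^2\nu$. Hence the root fidelity between $UN_{ACY}U^\dg$ and $N_{ACY}$ is at least $1-\pi^2\nu/2$. Averaging over $U$ and using concavity gives the same bound for $I/d_A\ox N_{CY}$ and $N_{ACY}$. By Uhlmann's theorem, there is an isometry $X\to A^*X_0$ after which
\[
\|(I-\proj{\Phi^{AA^*}})N\|^2\le\pi^2\nu .
\]
We choose an isometry on $Y$ in the same way. The two projectors commute. So $N_0:=\proj\Phi N=\Phi\ox M$ and $\delta:=N-N_0$ satisfy $w=\|\delta\|^2\le2\pi^2\nu$. We keep these isometries for the rest of the proof.

\emph{Step 2: reproducing $h$ on $X\tilde C$.}
Let $g(s,s')$ be $g_L(N)$ for $L=V_s^\sigma\ox V_{s'}^\tau$, and fix $s'$. The vector $\Psi=V_{s'}^\tau N$ is flat on $A$. Thus $\Psi=\iota\,\Phi^{AA^*}$ for an isometry $\iota:A^*\to X\tilde CCY$. Let $\Lambda$ be the channel that applies $\iota$ and discards $CY$. Alice's state in $LN$ is $\Lambda(\omega_s)$, so
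\[
g(s,s')=S(\Lambda\omega_s)-S(\omega_s)-H(V_{s'}^\tau).
\]
This is convex in $s$, by concavity of the conditional entropy. Since $\omega_1$ is the product of the marginals of $\omega_s$, we can express it through relative entropies:
\begin{equation}
\mathcal L(s):=g(s,s')-g(1,s')=S(\omega_s\|\omega_1)-S(\Lambda\omega_s\|\Lambda\omega_1)\ge0 .
\end{equation}
The function $\mathcal L$ is convex and nonnegative and vanishes at $s=1$, so it is nonincreasing. By symmetry, $g$ is nonincreasing in both arguments. Now take $s'=\eps\le\eta/2$. Convexity gives
\begin{equation}\label{eq:gammaL}
\gamma\ge\mathcal L(\eps)-\mathcal L(\eta)\ge\frac{\eta-\eps}{1-\eps}\,\mathcal L(\eps)\ge\frac\eta2\,\mathcal L(\tfrac12).
\end{equation}

We use Frenkel's integral formula \cite{Frenkel} in the form given in \cite{HT}:
\begin{equation}
S(\xi\|\xi')=\int_1^\infty\Bigl[\frac1\lambda\Tr(\xi-\lambda\xi')_++\frac1{\lambda^2}\Tr(\xi'-\lambda\xi)_+\Bigr]d\lambda .
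\end{equation}
Each trace in the integrand is nonincreasing under channels.

Put $T_\lambda=\omega_{1/2}-\lambda\omega_1$. The operator $T_1=\frac12(\proj\phi-\sigma\ox\sigma^T)$ is traceless and negative definite on $\phi^\perp$. It is therefore invertible, with exactly one positive eigenvalue $\lambda_+$. The corresponding eigenvector is proportional to $(2\lambda_++\sigma\ox\sigma^T)^{-1}\phi$, which has full Schmidt rank. These properties hold uniformly for $T_\lambda$ on an interval $[1,\lambda_1]$ that depends only on $\sigma$.

By Eq.~\eqref{eq:gammaL}, some $\lambda$ in this interval satisfies $\Tr(T_\lambda)_+-\Tr(\Lambda T_\lambda)_+\lesssim\gamma$. Let $P$ and $\Pi$ be the projectors onto the positive eigenspaces of $T_\lambda$ and $\Lambda T_\lambda$, and put $\Pi'=\iota^\dg\Pi\iota$. Then
\begin{equation}\label{eq:intertwine}
\|\Pi\iota-\iota P\|_2^2=\Tr P(I-\Pi')+\Tr(I-P)\Pi'\lesssim\Tr T_\lambda(P-\Pi')\lesssim\gamma .
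\end{equation}

Let $h$ be a Hermitian contraction on $A$. Since $P$ projects onto a vector of full Schmidt rank, there is a Hermitian $h'$ on $A$ with $\|h'\|\lesssim1$ and $\Tr_A[h'P]=h^T$. Put $\check h=\Tr_A[h'\Pi]$. This is a Hermitian operator on $X\tilde C$ with $\|\check h\|\lesssim1$. Equation~\eqref{eq:intertwine} gives $\|\check h\iota-\iota h^T\|_2^2\lesssim\gamma$, and hence
\begin{equation}\label{eq:mirror}
\|(\check h-h)V_\eps^\tau N\|^2\lesssim\gamma .
\end{equation}

\emph{Step 3: removing $\tilde C$.}
Let $\check h_{ij}$ be the blocks of $\check h$ in the basis of $\tilde C$. Take the component $\ket0^{\tilde C}$ in Eq.~\eqref{eq:mirror} and invert $\sqrt{q'_0}\,V'_0=\beta+O(\eps)$. This gives
\begin{equation}\label{eq:blocks}
hN=\check h_{00}N+\sum_{j\ge1}x_jB_jN+O(\sqrt\gamma),\qquad x_j=\sqrt{q'_j/q'_0}\;\check h_{0j},\qquad B_j=(V'_0)^{-1}V'_j ,
\end{equation}
where $x_j$ acts on $X$ and $B_j$ acts on $C$.

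The adjoints $x_j^\dg$ nearly annihilate $N$. To see this, replace $N$ by $N_0$ in Eq.~\eqref{eq:mirror}, and then replace $h$ by $h^T$ acting on $A^*$. We obtain
\[
\Bigl\|(\check h-h^T)\sum_j\sqrt{q'_j}\,\ket j\ox\Phi^{AA^*}\ox u'_j\ox M\Bigr\|^2\lesssim\gamma+w .
\]
Projecting $CC^*$ onto $u'_0$ and $\tilde C$ onto $\ket j$ shows that $\|\check h_{j0}N_0\|^2\lesssim\gamma+w$ for $j\ge1$. Therefore
\begin{equation}\label{eq:adjsmall}
\|x_j^\dg N\|\lesssim\zeta:=\sqrt{\gamma+\eps w}.
\end{equation}

Let $B_j^0$ be the traceless part of $B_j$. Define
\[
T=\sum_{j\ge1}x_j\ox B_j^0,\qquad x_*=\frac1{d_C}\sum_{j\ge1}(\Tr B_j)\,x_j,\qquad h_X=\check h_{00}+x_*+x_*^\dg .
\]
Then $h_X$ is Hermitian on $X$, and Eqs.~\eqref{eq:blocks} and \eqref{eq:adjsmall} give
\begin{equation}\label{eq:hT}
hN=(h_X+T)N+O(\zeta).
\end{equation}
In the same way, every Hermitian contraction $k$ on $C$ satisfies $kN=(k_Y+T')N+O(\zeta)$, where $k_Y$ acts on $Y$ and $T'$ acts on $YA$. All these operators have norm $O(1)$.

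The operators $h_X+T$ and $k_Y+T'$ act on disjoint systems. Substituting the two relations in both orders gives
\begin{align*}
khN&=[k,T]N+(h_X+T)(k_Y+T')N+O(\zeta),\\
hkN&=[h,T']N+(h_X+T)(k_Y+T')N+O(\zeta).
\end{align*}
Thus the vectors $[k,T]N$ and $[h,T']N$ differ by $O(\zeta)$. They are also nearly orthogonal: by Eq.~\eqref{eq:adjsmall} and its analogue on $Y$,
\[
\ip{[k,T]N}{[h,T']N}=\ip{[h,T']^\dg N}{[k,T]^\dg N}=O(\zeta^2).
\]
It follows that $\|[k,T]N\|\lesssim\zeta$ for every $k$. By linearity, $\|(T-U^\dg TU)N\|\lesssim\zeta$ for every unitary $U$ on $C$. The average of $U^\dg TU$ is zero, so $\|TN\|\lesssim\zeta$. Equation~\eqref{eq:hT} now gives $\|(h-h_X)N\|\lesssim\zeta$.

The same argument applies to $C$ and $Y$. Hence $\nu\lesssim\gamma+\eps w\lesssim\gamma+\eps\nu$. For small $\eps$ we conclude that $w\lesssim\nu\lesssim\gamma$.
\end{proof}

\section{A General Criterion for Additivity}\label{sec:additivity}

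Choose $d_A^2$ linearly independent full-rank states $\sigma_i$ with average $\sigma$, and $d_C^2$ such states $\tau_j$ with average $\tau$. Fix $\eta\in(0,\frac12]$ so small that the leaks of strength $\eta$ for $\sigma$, $\tau$, and all $\sigma_i$ and $\tau_j$ are positive. Let $L^{(0)}=L_\eta$, and let $L^{(1)},\dots,L^{(m)}$ be the maps $V_\eta^{\sigma_i}\ox V_\eta^{\tau_j}$. These are the reference maps for $\sigma\ox\tau$.

\begin{proposition}[Replacing one copy]\label{prop:replace}
There is $\eps(\sigma,\tau)>0$ with the following property. If $K:AC\to AC$ is a stationary site map with $\|K-\alpha\ox\beta\|\le\eps(\sigma,\tau)$, then every $N\in ACXY$ that is flat on $AC$ satisfies
\begin{equation}
g_K(N)\ge\min_{0\le k\le m}g_{L^{(k)}}(N),
\end{equation}
for all dimensions of $X$ and $Y$.
\end{proposition}

\begin{proof}
Suppose $\|K-\alpha\ox\beta\|\le\eps$, and put $T_k=L^{(k)\dg}L^{(k)}$. The operators $T_1,\dots,T_m$ form a basis of the Hermitian operators on $AC$, and $T_0$ is their average. The difference $K^\dg K-T_0$ is traceless and has norm $O(\eps)$. For small $\eps$, the operator $T_0+\eps^{-1/2}(K^\dg K-T_0)$ therefore lies in the convex hull of $T_1,\dots,T_m$. So there is a probability vector $p$ with
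\begin{equation}\label{eq:convex}
K^\dg K=\sum_{k=0}^mp_kT_k,\qquad p_0=1-\sqrt\eps .
\end{equation}

Decompose $N$ as in Proposition~\ref{prop:gap}, and put $z_k=g_{L^{(k)}}(N)-\ell(T_k)$. Each $L^{(k)}\Phi$ is a fixed invertible matrix. Lemmas~\ref{lem:expansion} and \ref{lem:bounds} therefore give $|z_k|\lesssim w$, with a constant independent of $\eps$.

The vectors $K\Phi$ and $L_\eps\Phi$ tend to a product unit vector, on which $\Omega$ vanishes. Hence $\|J_K\|=o(1)$ and $\|J_{L_\eps}\|=o(1)$. Since $L_\eps^\dg L_\eps=T_0$, Lemma~\ref{lem:expansion} and Proposition~\ref{prop:gap} give
\[
b(L_\eps)\ge z_0+(\kappa-o(1))\,w .
\]
By Proposition~\ref{prop:compare} and $|z_0|\lesssim w$, the same lower bound holds for $b(K)$. Applying Lemma~\ref{lem:expansion} to $K$, and then using $p_0=1-\sqrt\eps$, we obtain
\[
g_K(N)-\ell(K^\dg K)\ge z_0+(\kappa-o(1))\,w\ge\sum_kp_kz_k+(\kappa-o(1))\,w .
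\]
Since $\ell$ is affine, Eq.~\eqref{eq:convex} gives $\ell(K^\dg K)=\sum_kp_k\ell(T_k)$. The terms containing $\ell$ thus cancel. For sufficiently small $\eps$, independently of $N$, we are left with $g_K(N)\ge\sum_kp_k\,g_{L^{(k)}}(N)$.
\end{proof}

\begin{theorem}[Stationary purifications are globally optimal]\label{thm:criterion}
Let each of $K_1,\dots,K_n$ satisfy the hypothesis of Proposition~\ref{prop:replace} for some full-rank product state. Then
\begin{equation}
\EoP(\rho_{K_1}\ox\cdots\ox\rho_{K_n})=\sum_{i=1}^ne(K_i).
\end{equation}
\end{theorem}

\begin{proof}
The purification $\bigotimes_iK_i\Phi$ gives the upper bound. Any purification has the form $(\bigotimes_iK_i)N$, with $N$ flat on $A_1C_1\cdots A_nC_n$. Consider its excess entanglement
\[
f\Bigl(\bigl(\textstyle\bigotimes_iK_i\bigr)N\Bigr)-\sum_ie(K_i).
\]
Applying arbitrary site maps at all sites other than $i$ leaves $N$ flat on $A_iC_i$. We may therefore use Proposition~\ref{prop:replace} at site $i$, with $X$ and $Y$ containing all the other systems of Alice and Charlie. It replaces $K_i$ by a reference map without increasing the excess.

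After $n$ replacements, every site map is a product of two positive leaks, and its value of $e$ is the sum of their entropies. The final excess is nonnegative by Proposition~\ref{prop:anchor}. Hence so is the original one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho$ have full rank, and let $K$ minimize $e$ among the maps $\sqrt{d_Ad_C\rho}\;U$ with $U$ unitary. Then $\rho_K=\rho$, and $e(K)$ is the minimum in Eq.~\eqref{eq:formula}. Differentiating along $Ke^{i\theta H}$ gives $\im\Tr(J_K^\dg H)=0$ for every Hermitian $H$. So $K$ is stationary.

As $\rho\to\sigma\ox\tau$, we have $e(K)\le e(\sqrt{d_Ad_C\rho})\to0$. Every limit point $(\alpha\ox\beta)U$ of minimizers is thus a product operator, which forces $U=U_A\ox U_C$. Multiplying $K$ on the right by a product unitary does not change $e(K)$. By compactness, every $\rho$ sufficiently close to $\sigma\ox\tau$ has a minimizer within $\eps(\sigma,\tau)$ of $\alpha\ox\beta$. Theorem~\ref{thm:criterion} gives both claims.
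\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:werner}]
Take $K=d\sqrt{W(t)}=a_0I+a_1F$, where
\[
a_0+a_1=\sqrt{1+(d-1)t},\qquad a_0-a_1=\sqrt{1-(d+1)t}.
\]
In terms of the Weyl operators $P_j$, with $P_0=I$, we have $F=\frac1d\sum_jP_j\ox P_j^\dg$. Hence
\[
K\Phi=\Bigl(a_0+\frac{a_1}d\Bigr)\Phi+\frac{a_1}d\sum_{j\ne0}P_j\Phi^{AA^*}\ox P_j^\dg\Phi^{CC^*}.
\]
Up to signs this is a Schmidt decomposition, and its entropy is the right side of Eq.~\eqref{eq:werner}. It also shows that $\Omega(K\Phi)$ is a real combination of $\Phi$ and $F\Phi$. Thus $J_K$ is a real polynomial in $F$, and $K$ is stationary. Since $K\to I$ as $t\to0$, Theorem~\ref{thm:criterion} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:visible}]
The case of one signal is trivial. Otherwise, by \cite{Hayashi}, the rate is $\EoP^\infty$ of $\sum_xp_x\proj x\ox\rho_x$. Minimize $e$ over the maps
\[
K=\sum_x\proj x\ox\sqrt{d_Ad_C\,p_x\rho_x}\;U_x,\qquad U_x\ \text{unitary}.
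\]
This is the minimization in the corollary. For these maps $J_K$ is block diagonal in $x$, so variations with block diagonal $H$ already show that a minimizer is stationary. The compactness argument in the proof of Theorem~\ref{thm:main} applies with $\sigma=\sum_xp_x\proj x$. Theorem~\ref{thm:criterion} completes the proof.
\end{proof}

\section{Werner States at Arbitrary Parameter}\label{sec:allwerner}

This section is independent of Sections~\ref{sec:second} and \ref{sec:stability}. We use the operator form of weak monotonicity due to Lin, Kim, and Hsieh \cite{LKH}: positive definite states $\xi_{XA}$ and $\xi'_{AY}$ satisfy
\begin{equation}\label{eq:LKH}
\xi_X^{-1}\ox\xi'_{AY}\le\xi_{XA}^{-1}\ox\xi'_Y .
\end{equation}

\begin{lemma}[Conditional entropies and the swap]\label{lem:swap}
Let $\psi\in ACXY$ be a unit vector with $d_A=d_C=d$. Put $x=\ip\psi{F\psi}$ and $y=\sqrt{1-x^2}$, where $F$ swaps $A$ and $C$. Then
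\begin{equation}
S(A|X)+S(C|Y)\ge-2y\log d-2\log2 .
\end{equation}
\end{lemma}

\begin{proof}
Restrict $X$ and $Y$ to the supports of $\psi_X$ and $\psi_Y$. Put
\[
R_1=\psi_{CY}\ox\psi_X^{-1},\qquad R_2=\psi_{AX}\ox\psi_Y^{-1}.
\]
If $\psi_{AX}$ or $\psi_{CY}$ is singular, define $R_1$ and $R_2$ from the marginals of a slightly depolarized $\psi$ and pass to the limit at the end. Brackets denote expectation values in $\psi$.

Equation~\eqref{eq:LKH} gives $FR_1F\le R_2^{-1}$. From $\psi_{AX}\le d\,I\ox\psi_X$ we get $\langle R_1\rangle=\Tr[\psi_{AX}^2\psi_X^{-1}]\le d$, and likewise $\langle R_2\rangle\le d$. With the operator monotone function $\theta_\lambda(z)=z/(z+\lambda)$,
\[
S(A|X)+S(C|Y)=\langle\log R_2^{-1}-\log R_1\rangle=\int_0^\infty\bigl\langle\theta_\lambda(R_2^{-1})-\theta_\lambda(R_1)\bigr\rangle\frac{d\lambda}\lambda .
\]
The expectation in the integrand is at least $\langle F\theta_\lambda(R_1)F-\theta_\lambda(R_1)\rangle$. This is at least $-y$, because $y$ is the trace distance between the pure states $\psi$ and $F\psi$. We use this bound for $1/d\le\lambda\le d$.

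By Jensen's inequality, the same expectation is at least $-d/(d+\lambda)$ and at least $-d\lambda/(1+d\lambda)$. We use these two bounds for $\lambda>d$ and $\lambda<1/d$, respectively. Each of the two tails contributes at least $-\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twobits}]
We tensorize conditional entropies by the chain rule and strong subadditivity, as in \cite{DJKR}. Take any purification of $W(t)^{\ox n}$. Let $X_i$ consist of $E$ and all $A_j$ with $j\ne i$, and let $Y_i$ consist of $E'$ and all $C_j$ with $j\ne i$. Then
\begin{align}
2S(A^nE)&=S(A^n|E)+S(C^n|E')+S(E)+S(E')\nonumber\\
&\ge\sum_{i=1}^n\bigl[S(A_i|X_i)+S(C_i|Y_i)\bigr]+nS(W(t)).
\end{align}
By concavity, $S(W(t))\ge\log\binom d2\ge2\log d-2\log2$. Lemma~\ref{lem:swap} therefore gives
\[
\EoP^\infty(W(t))\ge(1-y)\log d-2\log2 .
\]

For the upper bound, the canonical purification has entanglement $h_2(q)+q\log(d^2-1)$ for every allowed $t$, with $q$ as in Eq.~\eqref{eq:werner}. Substituting $x=[1+(d^2-1)t]/d$ gives
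\[
2q=1-\frac xd-y\sqrt{1-d^{-2}}\le1-y+\frac3{2d}.
\]
Since $h_2(q)\le\log2$ and $\frac3{2d}\log d\le\frac3{2e}<\log2$, this entanglement is at most $(1-y)\log d+2\log2$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

Near a full-rank product state, joint purifications of many copies give no saving, and purifying systems of dimensions $d_A$ and $d_C$ suffice. The resulting cost can be much larger than the correlation it creates. For Werner states in fixed dimension, Corollary~\ref{cor:werner} gives
\begin{equation}
\EoP^\infty(W(t))\sim\frac{d^2-1}4\,t^2\log\frac1{t^2}\qquad(t\to0),
\end{equation}
whereas the mutual information is of order $t^2$. Together with \cite{KN}, the corollary also shows that the two-qubit Werner family contains both an interval of additivity and an interval of nonadditivity.

The first open problem is the size of the additive region. Our proof requires $|\log\eps|$ to be large, so the radius it yields is very small. That radius also depends on the dimensions and on the least eigenvalues of $\sigma$ and $\tau$. For two qubits, it is natural to ask whether Eq.~\eqref{eq:werner} holds for all singlet weights between $f_*$ and $1/4$. In view of Theorem~\ref{thm:twobits}, one may also ask whether it holds for each fixed $x\in(-1,1)$ once $d$ is large.

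Theorem~\ref{thm:main} assumes that every tensor factor is weakly correlated. Proposition~\ref{prop:replace} places no condition on the other factors. Additivity with an arbitrary second state would therefore follow from the same property for the reference states, which we have not established.

Finally, our results concern only the von Neumann entropy. An extension to R\'enyi orders slightly above one, in a neighborhood independent of the order, would give a strong converse for the rate in Corollary~\ref{cor:visible} through the bounds of \cite{Khanian}.

\appendix

\section{Upper Bound on the Remainder}\label{app:upper}

We prove Eq.~\eqref{eq:upper}, in the notation of Section~\ref{sec:second}. Let $\Sigma'$ be the sum of left and right multiplication by $H_0^2+Z_1$. The assumption on $D$ gives $Z_0\le s^{-2}H_0^2$, and hence $\hat\Sigma\le s^{-2}\Sigma'$. By Eqs.~\eqref{eq:klein} and \eqref{eq:Zfacts}, it suffices to show that
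\begin{equation}\label{eq:goal}
\ip\hD{(\log\Sigma'-\log r^2)\hD}=\int_0^\infty\Bigl\langle\hD,\Bigl(\frac{\Sigma'}{\Sigma'+\lambda}-\frac{r^2}{r^2+\lambda}\Bigr)\hD\Bigr\rangle\frac{d\lambda}\lambda\lesssim w .
\end{equation}

We use the variational formula
\begin{equation}
\Bigl\langle\hD,\frac{\Sigma'}{\Sigma'+\lambda}\hD\Bigr\rangle=\min_\xi\Bigl[\|\hD-\xi\|_2^2+\frac1\lambda\ip\xi{\Sigma'\xi}\Bigr].
\end{equation}
With $\chi_\lambda(x)=\lambda x/(\lambda+x^2)$, take the Hermitian trial matrix
\begin{equation}
\xi_\lambda=\chi_\lambda(H_1)-\chi_\lambda(H_0)=c_\lambda(x,y)\hD,\qquad
c_\lambda(x,y)=\frac{\lambda(\lambda-xy)}{(\lambda+x^2)(\lambda+y^2)}.
\end{equation}
Because $\xi_\lambda$ is Hermitian, $\ip{\xi_\lambda}{\Sigma'\xi_\lambda}=2\|\xi_\lambda H_0\|_2^2+2\Tr[\xi_\lambda^2Z_1]$. The left side of Eq.~\eqref{eq:goal} is therefore at most
\begin{equation}
\ip\hD{(I_1+2I_2)\hD}+2\Tr[I_3Z_1],
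\end{equation}
where
\[
I_1=\int_0^\infty\Bigl[(1-c_\lambda)^2-\frac{r^2}{r^2+\lambda}\Bigr]\frac{d\lambda}\lambda,\qquad
I_2=\int_0^\infty y^2c_\lambda^2\,\frac{d\lambda}{\lambda^2},\qquad
I_3=\int_0^\infty\xi_\lambda^2\,\frac{d\lambda}{\lambda^2}.
\]

The function $I_1$ is homogeneous of degree zero in $(x,y)$, so we may take $r=1$. The inequality $(\lambda-xy)^2\le(\lambda+x^2)(\lambda+y^2)$ gives $|c_\lambda|\le\sqrt\lambda$. For $\lambda\ge1$ we also have $|1-c_\lambda|\le2/\lambda$. Thus $I_1$ is bounded by an absolute constant.

For $I_2$, the inequality $(\lambda-xy)^2\le2\lambda^2+2x^2y^2$ gives
\[
I_2\le2\int_0^\infty\frac{y^2\,d\lambda}{(\lambda+y^2)^2}+2\int_0^\infty\frac{x^2\,d\lambda}{(\lambda+x^2)^2}\le4 .
\]

Finally, $\xi_\lambda^2\le2\chi_\lambda(H_1)^2+2\chi_\lambda(H_0)^2$ and $\int_0^\infty\chi_\lambda(x)^2\lambda^{-2}\,d\lambda\le1$. So $I_3\le4I$ as a matrix. Since $\|\hD\|_2^2\lesssim w$ and $\Tr Z_1=2mw$, Eq.~\eqref{eq:goal} follows.

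\end{document}
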